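# A Short Proof of the Overtime Bound for Decentralized Field Service Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A company can allocate service tasks to contractors by auctioning them one cluster at a time. For zero travel times and costs and truthful bids, Avraham, Raviv and Khmelnitsky (2017) bound the excess overtime of the resulting allocation, relative to a central planner, by $\frac{K-1}{2}s_{max}$. Here $K$ is the number of contractors and $s_{max}$ is the longest service time.

This note gives a short, self-contained proof of that bound. Two lower bounds on the planner's overtime identify one overloaded and one underloaded contractor, and moving a single task between them finishes the argument. No lemma or case analysis is needed. The proof allows arbitrary pre-committed workloads, clusters and tie-breaking. It also gives the smaller coefficient $\lfloor K^2/4\rfloor/K$, which is best possible when ties may be broken arbitrarily.

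## 1. Introduction

Field service contractors usually work for several companies and keep their other commitments private. A company that outsources its tasks therefore cannot plan the contractors' working days centrally, and it is natural to ask how much efficiency is lost as a result.

Avraham et al. (2017) propose sealed-bid partial combinatorial auctions (SBPCA), which allocate the tasks cluster by cluster. Their main theoretical result (their Proposition 1) concerns zero travel times and costs. It states that the total overtime is within $\frac{K-1}{2}s_{max}$ of the optimum. Their proof, the only one known to us, starts from a structural property of every pair of a late and an early contractor. It averages this property over the pairs, and then treats separately the cases in which the total workload does and does not exceed the total regular time.

The closest other work concerns list scheduling, which gives each arriving task to the machine with the most time left. Graham (1966) bounds its makespan by examining the last task of a heavily loaded machine. We use the same device.

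Speranza and Tuza (1999) and Dell'Olmo and Speranza (1999) study list scheduling with extendable working time, also known as extensible bin packing. They obtain the ratio $5/4$ for regular capacity plus overtime; for unequal bins, every item is assumed to fit in every bin. Ye and Zhang (2009) give tight ratios for each number of bins and each collection of bin sizes. The idea of weighing overtime against idle time comes from this literature. So does the constant obtained below, including its dependence on the parity of $K$. Palma Foster et al. (2026) review and extend the multiplicative guarantees for the related objective of early work.

The list scheduling results do not cover SBPCA. An auction may allocate many tasks at once, it need not choose the least loaded contractor, and a contractor may be in overtime before it starts. Our proof invokes none of the results above.

The contributions of this note are:

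1. A proof of the SBPCA bound that examines one pair of contractors and one task, with no structural lemma and no case analysis.
2. The coefficient $\lfloor K^2/4\rfloor/K$ for the same setting, which follows from the same argument and is tight under arbitrary tie-breaking.

Section 2 defines the problem. Section 3 describes the mechanism and proves the bound. Section 4 concludes.

## 2. Problem Definition

This section states the zero-travel model to which the original bound applies.

### 2.1 Problem setting

There are $K$ contractors, and contractor $k$ is pre-committed to tasks of total duration $p_k\ge 0$. Each task $i$ of the company must be given to one contractor. Its duration is $s_i>0$, since tasks of zero duration can be ignored. We denote the longest duration among the company's tasks by $s_{max}$. Including the pre-committed tasks in this maximum would only weaken the bound.

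The *load* of a contractor is the total duration of its tasks, including the pre-committed ones. A regular working day has length $L$. A load $C$ incurs overtime $(C-L)^+$, where $x^+=\max\{x,0\}$, and costs $f_1C+f_2(C-L)^+$, where $f_2>0$. An allocation is *feasible* if no load exceeds a given limit $\hat L\ge L$, which may be infinite.

### 2.2 Performance measure

The sum of the loads is the same in all allocations, so their costs differ only through the total overtime. Let $Z^*$ be the least total overtime of a feasible allocation, and let $Z^{SBA}$ be the total overtime under the mechanism. We measure its performance by the gap

$$G=Z^{SBA}-Z^*.$$

## 3. The Solution Mechanism

### 3.1 Sealed-bid partial combinatorial auctions (SBPCA)

The company's tasks are partitioned into clusters, which are auctioned in sequence. For every subset of the current cluster, each contractor bids the true cost of adding that subset to its current load, or $\infty$ if this would exceed $\hat L$. The company allocates the cluster so as to minimize the sum of the accepted bids. The $f_1$ terms have a constant sum, so the rule is as follows:

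*Each auction allocates its cluster feasibly and with the least possible total overtime, keeping all earlier assignments fixed.*

The partition, the order of the clusters and the tie-breaking are arbitrary. Payments play no role in the bound. We consider any run that allocates all the tasks, since otherwise $Z^{SBA}$ is undefined.

**Illustrative example**

The following instance uses the familiar bad pattern for list scheduling, in which short tasks precede long ones. Let $K\ge2$, $a=\lfloor K/2\rfloor$, $b=\lceil K/2\rceil$, $L=K$ and $\hat L=2K$, with no pre-committed tasks. The company auctions, one at a time, $Kb$ tasks of duration 1 and then $a$ tasks of duration $K$.

The auctions may give $b$ short tasks to each contractor, because this creates no overtime. Each contractor then has $a$ units of regular time left. Each long task goes to a different contractor and adds $K-a=b$ units of overtime, so $Z^{SBA}=ab$.

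A planner can instead give one long task to each of $a$ contractors and $K$ short tasks to each of the other $b$. Hence $Z^*=0$. Since $s_{max}=K$, the gap is

$$G=ab=\frac{\lfloor K^2/4\rfloor}{K}\,s_{max}.$$

**The approximation bound**

We now show that this example is the worst case. Let $C_k$ be the final load of contractor $k$ under SBPCA, and put

$$A=\{k:C_k>L\},\qquad B=\{k:C_k\le L\}.$$

Then $Z^{SBA}=\sum_{k\in A}(C_k-L)$.

**Proposition 1.** *With zero travel times and costs and truthful bids, every allocation produced by SBPCA satisfies*

$$Z^{SBA}-Z^*\;\le\;\frac{\lfloor K^2/4\rfloor}{K}\,s_{max}\;\le\;\frac{K-1}{2}\,s_{max}.$$

**Proof.** We may assume $G>0$. The planner cannot avoid pre-committed overtime, so $Z^*\ge\sum_{k\in A}(p_k-L)^+$. Nor can it fit more than $KL$ units of work into regular time, so $Z^*\ge\sum_{k=1}^K(C_k-L)$. Subtracting each of these bounds from $Z^{SBA}$ gives

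$$G\le\sum_{k\in A}\bigl(C_k-\max\{L,p_k\}\bigr)\qquad\text{and}\qquad G\le\sum_{j\in B}(L-C_j).\tag{1}$$

Thus neither sum is empty, and their largest terms give $k\in A$ and $j\in B$ with

$$C_k\ge\max\{L,p_k\}+\frac{G}{|A|}\qquad\text{and}\qquad C_j\le L-\frac{G}{|B|}.\tag{2}$$

Since $C_k>p_k$, contractor $k$ won a task. Take a task that it won in the last auction in which it won anything, and let $s$ be its duration. Just after that auction, the load of $k$ was $C_k$ and the load of $j$ was at most $C_j$.

Suppose that $C_j+s<C_k$. Then the auction could feasibly have given this task to $j$. The overtime of $k$ would fall by $\min\{s,\,C_k-L\}$, and that of $j$ would rise by at most $(C_j+s-L)^+$. The rise is less than $s$ because $C_j<L$. It is less than $C_k-L$ because $C_k$ exceeds both $C_j+s$ and $L$. This contradicts the optimality of the auction. Therefore, using (2),

$$s_{max}\ge s\ge C_k-C_j\ge\frac{G}{|A|}+\frac{G}{|B|}=\frac{KG}{|A||B|}.\tag{3}$$

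Since $|A|+|B|=K$, we have $|A||B|\le\lfloor K^2/4\rfloor\le K(K-1)/2$, and the proposition follows. ■

The example attains the first bound for every $K\ge2$. The two coefficients agree for $K\le 2$, and the first is strictly smaller for $K\ge3$. In particular, the average gap per contractor is at most $s_{max}/4$.

### 3.2 Discussion

The total-work lower bound and the idea of moving a task from a late contractor to an early one both appear in Avraham et al. (2017). The simplification comes from selecting the two contractors first, in terms of the gap itself. Both inequalities in (1) hold whatever the total workload, so the two workload cases disappear, along with their separate calculations. The possibilities that $A$ or $B$ is empty need no separate treatment.

This selection also removes the need for their Property 1. That property asserts that every contractor in $A$ starts its last task no later than any contractor in $B$ finishes, and it requires additional hypotheses. For instance, take $K=2$, $L=1$, $\hat L=3$ and four unit tasks. The final loads are $(3,1)$ if three of the tasks are pre-committed to contractor 1. The same loads can arise through ties when no task is pre-committed. Contractor 1 then starts its last task at time 2, while contractor 2 finishes at time 1. Our proof is unaffected, because (2) ensures that $k$ won a task and that $j$ has strictly positive idle time.

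## 4. Conclusions and future research

In the zero-travel model with truthful bids, the overtime guarantee of SBPCA follows from two lower bounds on the optimum and the move of one task. The proof uses only that no auction can be improved by reassigning a single task of its cluster. Given truthful bids, the guarantee therefore also holds when each auction stops at such a local optimum.

The tight example relies on spreading the short tasks evenly when bids are tied. It would be interesting to determine how much a prescribed tie-breaking rule can improve the bound in the presence of pre-committed tasks. Guarantees for positive travel times are another direction for future work.
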